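# THE COST OF CONTRACTIVITY IN INEXACT PROXIMAL POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exact proximal step is nonexpansive, whereas the hybrid inexact step of Solodov and Svaiter is only guaranteed to approach the solutions. We determine how much of the stronger property can be recovered from $m$ evaluations of a Lipschitz-continuous monotone operator. Our lower bounds cover two classes of deterministic adaptive methods: translation-invariant methods with piecewise Lipschitz rules in $R^n$, $n\ge2$, and methods with Lipschitz rules in infinite dimensions that stay in place when started at a solution. For strongly monotone operators with condition number $\kappa$, the best Lipschitz constant of the iteration map is exactly $(1-\kappa^{-2})^{m/2}$, attained by plain forward steps. Thus halving the distance between any two points costs order $\kappa^2$ evaluations, although order $\kappa$ suffice to halve the distance to the solution. For monotone operators, the best Lipschitz constant of a hybrid extragradient–proximal step with fixed parameters is $1+\Theta(1/m)$. In the first class, this constant cannot approach one unless the enlargement of the operator is used. Finally, without translation invariance, a contraction with factor $q$ can be built in $R^n$ from $O(n\kappa\log(2n\kappa/q))$ evaluations.

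**Key words.** Monotone operator, proximal point algorithm, enlargement, nonexpansive mapping, lower bounds.

## 1 Introduction and Motivation

Our subject is the equation

$$F(x)=0,\qquad x\in\mathcal H, \tag{1}$$

where $\mathcal H$ is a real Hilbert space and $F$ belongs to the class $\mathcal F(\mu,L)$, $0\le\mu<L$, of maps satisfying

$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|.$$

When $\mu>0$, we denote the solution by $x^*$ and set $\kappa:=L/\mu$ and $\rho:=\sqrt{1-\kappa^{-2}}$.

The proximal point method [12] iterates the resolvent $(I+cF)^{-1}$, $c>0$. Since this map is nonexpansive, it never amplifies a perturbation of the current point, and the whole theory of nonexpansive iterations applies to it. In practice, however, it has to be approximated.

Solodov and Svaiter [15] gave a general framework for doing so. It uses the enlargement of [3],

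$$F^\varepsilon(y):=\{v\mid \langle F(z)-v,z-y\rangle\ge-\varepsilon\ \text{ for all } z\in\mathcal H\}.$$

Given $x$ and a tolerance $\sigma\in[0,1)$, one finds $y$, $v$ and $\varepsilon\ge0$ with

$$v\in F^\varepsilon(y),\qquad \|cv+y-x\|^2+2c\varepsilon\le\sigma^2\left(\|cv\|^2+\|y-x\|^2\right), \tag{2}$$

and moves to

$$x^+=x-sv. \tag{3}$$

Here $s=\tau(\langle v,x-y\rangle-\varepsilon)/\|v\|^2$, with $\tau$ in a compact subinterval of $(0,2)$. The inequality in (2) is equivalent to

$$\langle v,x-y\rangle-\varepsilon\ge\frac{1-\sigma^2}{2c}\left(\|cv\|^2+\|y-x\|^2\right), \tag{4}$$

so $s\ge\tau(1-\sigma^2)c/2$. If (2) holds without the term $\|cv\|^2$ on its right-hand side, then the extragradient choice $s=c$ corresponds to some $\tau\in[1-\sigma,1+\sigma]$; see [15, Proposition 4].

The step (3) does not increase the distance to any solution [15, Lemma 3], and this is enough for fast convergence. For example, the extragradient method [8], given by $y=x-cF(x)$ and $x^+=x-cF(y)$ with $c=1/(2L)$, is of this form with $\sigma=1/2$. For $\mu>0$ it satisfies

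$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac1\kappa\|y-x^*\|^2-\tfrac34\|x-y\|^2\le\left(1-\tfrac1{3\kappa}\right)\|x-x^*\|^2. \tag{5}$$

By comparison, the forward step $x-(\mu/L^2)F(x)$ is a true contraction [17], but only with factor $\rho$. It is natural to ask whether a suitable way of solving (2) can combine the speed of (5) with the contractivity of the resolvent.

Earlier negative results concern particular formulas. Gorbunov, Loizou and Gidel [6] showed that the extragradient map need not be nonexpansive, and obtained related results for the optimistic and Hamiltonian gradient methods. For explicit Runge–Kutta schemes with constant coefficients, repeated Euler steps are known to be optimal for several notions of contractivity [9, 14]. The device of assigning independent Jacobians to the stages also comes from that literature [5]. Attia and Koren [2] proved that Nesterov's method can be exponentially sensitive to its starting point. General impossibility theorems are available for splitting schemes assembled from linear operations [10, 13].

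None of these results covers general nonlinear rules, of which the stepsize in (3) is an example. Oracle lower bounds such as [7, 18] concern the error or the residual, and by (5) such bounds cannot exclude a contraction factor of the form $\exp(-\Theta(m/\kappa))$.

The goal of this paper is to answer the question for general adaptive methods. Under either assumption (A) or assumption (B) of Definition 1, we prove the following.

- No method with $m$ evaluations has a worst-case Lipschitz constant below $\rho^m$, which is that of $m$ forward steps (Theorem 6).
- For $\mu=0$, every implementation of (2)–(3) with $m$ evaluations and $s\ge s_0$ has worst-case Lipschitz constant at least $(1+s_0^2L^2/m)^{1/2}$ (Theorem 7). The order $1/m$ of the excess is attained (Theorem 10).

Under (A), the lower bounds persist when derivatives of $F$ are available. Moreover, if $v$ is one of the computed values of $F$, the constant is at least $(1+s_0^2L^2)^{1/2}$ however many evaluations are made (Theorem 8). This gives the enlargement in (2) a new role. Theorem 11 shows that the bound $\rho^m$ fails in finite dimensions without translation invariance.

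## 2 The general framework

We first say what we mean by a method.

**Definition 1** *A method with $m$ evaluations consists of maps $Y_1,\dots,Y_{m+1}$, called rules, which do not depend on $F$. Its run on $F$ from $x$ is*

$$y_j=Y_j(x,v_1,\dots,v_{j-1}),\qquad v_j=F(y_j),\qquad j=1,\dots,m,$$

*and its output is $S_F(x):=y_{m+1}=Y_{m+1}(x,v_1,\dots,v_m)$. Its Lipschitz constant on $\mathcal F(\mu,L)$ is*

$$q:=\sup\{\operatorname{Lip}(S_F)\mid F\in\mathcal F(\mu,L)\}.$$

*We consider two alternative assumptions.*

**(A)** *$\mathcal H=R^n$ with $n\ge2$, the rules are piecewise Lipschitz, and $Y_j(x+t,v)=Y_j(x,v)+t$ for all $x,t,v$ and $j$.*

**(B)** *$\mathcal H$ is infinite-dimensional, the rules are Lipschitz, and $Y_j(x,0)=x$ for all $x$ and $j$.*

Here *piecewise Lipschitz* means that the domain is partitioned into countably many Borel sets, on each of which the map is Lipschitz. All locally Lipschitz maps and all semialgebraic maps are of this kind. Hence (A) admits discontinuous tests, linesearches, projection steps and quasi-Newton updates. The rules may depend on $\mu$ and $L$.

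For the rest of this section, $\mathcal H=R^n$, the rules are piecewise Lipschitz, and $q<\infty$. Let $\mathcal M$ be the compact convex set of matrices belonging to $\mathcal F(\mu,L)$. Its interior contains $\lambda I$ for $\mu<\lambda<L$. Call a map *strict* if it is $C^\infty$ and its Jacobians lie in a compact subset of $\operatorname{int}\mathcal M$. We shall use the inequality $\operatorname{Lip}(S_F)\le q$ only for strict maps.

The values of a strict map at finitely many points say nothing about its Jacobians there. Local modifications with a similar purpose appear in [1].

**Lemma 2** *Let $F$ be strict, let $y_1,\dots,y_k$ be distinct, and let $J_1,\dots,J_k\in\operatorname{int}\mathcal M$. Then there is a strict map $\tilde F$ which coincides near each $y_j$ with $\ell_j(y):=F(y_j)+J_j(y-y_j)$.*

**Proof.** Take disjoint closed balls of radius $r$ about the $y_j$. Let $\chi:R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\eta>0$ put

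$$\chi_j(y):=\chi\big(\eta\ln(\|y-y_j\|/r)\big),\qquad \tilde F:=F+\sum_j\chi_j(\ell_j-F),$$

with $\chi_j(y_j)=1$. In the $j$-th ball,

$$\tilde F'=(1-\chi_j)F'+\chi_jJ_j+(\ell_j-F)\nabla\chi_j^{\top}.$$

The sum of the first two terms lies in a compact subset of $\operatorname{int}\mathcal M$ independent of $\eta$. The last term is $O(\eta)$ uniformly, because $\|\ell_j(y)-F(y)\|\le2L\|y-y_j\|$. It remains to take $\eta$ small. ∎

We next remove discontinuities and repeated evaluations. Choose one piece of each rule, and extend the rule from that piece to a globally Lipschitz map. Under (A), do this for $Y_j-x$, which depends on $v$ only, so that invariance is preserved. Choose also a pattern of coincidences among $y_1,\dots,y_m$. Delete every repeated evaluation, substituting the earlier value for it. After renumbering, we obtain a method with Lipschitz rules $Y_1,\dots,Y_{k+1}$, where $k\le m$. We call it a *branch*.

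A *record* is a point $(x,v_1,\dots,v_k)$. To the branch we attach the Borel set $E$ of records for which the original rules use the chosen pieces and produce exactly the chosen pattern. There are countably many branches, and every run of the original method has its record in the set $E$ of one of them. Conversely, if a run of a branch has its record in $E$, induction shows that the original method evaluates at the same points and gives the same output.

At a record where the rules of a branch are differentiable, define for $J=(J_1,\dots,J_k)$

$$X_j(J):=\partial_xY_j+\sum_{i<j}(\partial_{v_i}Y_j)\,J_i\,X_i(J),\qquad j=1,\dots,k+1. \tag{6}$$

This is the derivative of $y_j$ with respect to $x$ when $F'(y_i)=J_i$. It is affine in each $J_i$ separately.

**Lemma 3** *For each branch, almost every record in $E$ has the following properties. The rules are differentiable at it, and if it is the record of a run on a strict map, then*

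$$\|X_{k+1}(J)\|\le q\qquad\text{for all } J\in\mathcal M^k. \tag{7}$$

**Proof.** The first property is Rademacher's theorem. For the second, by continuity it suffices to treat each $J$ in a countable dense subset of $(\operatorname{int}\mathcal M)^k$. Fix such a $J$ and define

$$\Psi(x,v):=(x,b),\qquad b_j:=v_j-J_jY_j(x,v_1,\dots,v_{j-1}).$$

This map is triangular, so it is a bi-Lipschitz bijection. By the theorems of Fubini and Lebesgue, for almost every $(x,b)\in\Psi(E)$ the point $x$ is a density point of

$$E_b:=\{x'\mid (x',b)\in\Psi(E)\}.$$

Consider a record with this property at which the rules are differentiable, and suppose that it comes from a strict map. Lemma 2 gives a strict $\tilde F$ equal to $b_j+J_jy$ near each $y_j$. For $x'$ near $x$, the run of the branch on $\tilde F$ has record $\Psi^{-1}(x',b)$. Its output has derivative $X_{k+1}(J)$ at $x$, and it equals $S_{\tilde F}(x')$ when $x'\in E_b$. Since $S_{\tilde F}$ is $q$-Lipschitz and $E_b$ has density one at $x$, (7) follows. ∎

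The exceptional records can be avoided by perturbing the operator.

**Lemma 4** *Let a null set of records be given for each branch, and let $\lambda,\delta>0$. There is a $C^\infty$ map $P$ with $\sup\|P\|\le\delta$ and $\sup\|P'\|\le\delta$ such that, for*

$$F_t(y):=\lambda(y-t)+P(y-t) \tag{8}$$

*and almost every $(t,x)$, the record of the run on $F_t$ from $x$ avoids the given sets.*

**Proof.** We may assume that the null sets are Borel. Let $P_1,P_2,\dots$ list all products of a coordinate vector and a monomial in the arctangents of the coordinates of $y$. Put $P=\sum_l a_lP_l$, where the $a_l$ are independent and uniformly distributed on intervals about zero. Take these intervals so short that the series converges with all derivatives and the required bounds hold.

Fix $t$ and a branch. For almost every $x$, the section $N_x\subset R^{kn}$ of its null set is null; fix such an $x$. At any $k$ distinct points, some $kn$ of the maps $P_l$ interpolate arbitrary values uniquely. Fix a set $\Lambda$ of $kn$ indices, and fix the coefficients outside $\Lambda$.

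Consider the open set of those $v$ for which the maps $P_l$, $l\in\Lambda$, interpolate uniquely at the points $Y_j(x,v)$, $j\le k$. On this set the equations $F_t(Y_j(x,v))=v_j$ determine $(a_l)_{l\in\Lambda}\in R^{kn}$ as a locally Lipschitz function of $v$. Such a function maps null sets to null sets. There are countably many choices of $\Lambda$ and of the branch, so the record is exceptional with probability zero. Fubini's theorem completes the proof. ∎

Two Lipschitz functions have the same derivative almost everywhere on the set where they coincide. Hence, if $\delta<\min\{\lambda-\mu,L-\lambda\}$ and Lemma 4 is applied to the null sets of Lemma 3, then for almost every $(t,x)$ we have both (7) and

$$S_{F_t}'(x)=X_{k+1}\big(F_t'(y_1),\dots,F_t'(y_k)\big). \tag{9}$$

Under (A) we also have $\partial_xY_j=I$. Expanding (6) and grouping the terms by their rightmost factor then gives

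$$X_{k+1}(J)=I+\sum_{j=1}^kB_jJ_j,\qquad B_j\ \text{ depending only on } J_{j+1},\dots,J_k. \tag{10}$$

## 3 Contractivity analysis

Our quantitative bounds follow from one inequality. It relates $q$ to the progress that the method makes on nearly trivial problems. We say that a $C^\infty$ map $F$ is *$\delta$-close* to $\lambda(\cdot-t)$ if their difference is bounded by $\delta$ and is $\delta$-Lipschitz.

**Proposition 5** *Consider a method with $m$ evaluations satisfying* (A) *or* (B). *Let $\mu<\lambda<L$, $0<\delta<\min\{\lambda-\mu,L-\lambda\}$ and $\theta\in R\cup\{+\infty\}$. Suppose that*

$$\langle S_F(x)-t,x-t\rangle\le\theta \tag{11}$$

*whenever $\|x-t\|=1$ and $F$ is $\delta$-close to $\lambda(\cdot-t)$. Then*

$$q^2\ge\inf_{\gamma\le\theta}\varphi(\gamma),\qquad \varphi(\gamma):=\gamma^2+\frac{(1-\gamma)^2}{\beta},\qquad \beta:=\Big(1-\frac{\lambda^2}{L^2}\Big)^{-m}-1.$$

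**Proof.** We may assume that $q<\infty$, and we may decrease $\delta$. Put $\nu:=\sqrt{L^2-\lambda^2}$, so that $\beta=(1+\lambda^2/\nu^2)^m-1$. In $R^n$, the divergence theorem and (11) show that for the maps (8)

$$\text{the mean of } \tfrac1n\operatorname{tr}S'_{F_t}\text{ over the unit ball about } t\text{ is at most }\theta. \tag{12}$$

*Case* (A). Fix a record at which (7) holds. Let $K$ be given by $Ke_1=e_2$, $Ke_2=-e_1$, and $Ke_l=0$ for the other coordinate vectors. For a real matrix $X$, define the complex number

$$p(X):=\tfrac12(X_{11}+X_{22})+\tfrac{\mathrm i}2(X_{21}-X_{12}).$$

This is the complex-linear part of the upper left $2\times2$ block. It satisfies $|p(X)|\le\|X\|$ and $p(XK)=\mathrm i\,p(X)$.

Take independent uniform signs $\omega_j$, and set

$$J_j:=\lambda I+\omega_j\nu K\in\mathcal M,\qquad Z:=p(X_{k+1}(J)),\qquad W:=\prod_{j=1}^k\Big(1+\mathrm i\,\omega_j\frac\lambda\nu\Big).$$

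By (7), $|Z|\le q$. By (10),

$$Z=1+\sum_jp(B_j)(\lambda+\mathrm i\omega_j\nu).$$

The coefficient $p(B_j)$ does not depend on $\omega_j$, and $(1+\mathrm i\omega_j\lambda/\nu)(\lambda+\mathrm i\omega_j\nu)$ has mean zero. Therefore

$$\mathbb E\,WZ=1,\qquad \mathbb E\,W=1,\qquad \mathbb E|W-1|^2=(1+\lambda^2/\nu^2)^k-1\le\beta.$$

Let $C:=X_{k+1}(\lambda I,\dots,\lambda I)$. Since $X_{k+1}$ is affine in each argument, $\mathbb EZ=p(C)$. The Cauchy–Schwarz inequality gives

$$|1-p(C)|^2=\big|\mathbb E\,(W-1)(Z-p(C))\big|^2\le\beta\,(q^2-|p(C)|^2).$$

In particular, $\varphi((C_{11}+C_{22})/2)\le q^2$. The same holds for every pair of coordinates. By convexity, $\varphi(\operatorname{tr}C/n)\le q^2$.

The map $X_{k+1}$ is separately affine and bounded by $q$ on $\mathcal M^k$, and $\lambda I$ is interior to $\mathcal M$. Changing one argument at a time in (9), we get $\|S'_{F_t}(x)-C\|=O(\delta)$, with a constant depending only on $m,q,\lambda,\mu,L$. Thus

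$$\varphi\big(\tfrac1n\operatorname{tr}S'_{F_t}(x)\big)\le q^2+O(\delta)\qquad\text{for almost every }(t,x).$$

We conclude by applying Jensen's inequality and (12), and letting $\delta\to0$.

*Case* (B). Identify $R^n$, $n$ even, with a subspace of $\mathcal H$. Extend each operator on $R^n$ by $\lambda I$ on the orthogonal complement, run the method from $x\in R^n$, and project all points $y_j$ onto $R^n$. The discarded components are Lipschitz functions of $x$ and of the earlier projected values, and they vanish when those values do. We thus obtain a method in $R^n$ with Lipschitz constant at most $q$ which satisfies (11) and $Y_j(x,0)=x$. Its rules are Lipschitz uniformly in $n$. All constants below are independent of $n$.

Apply Lemma 4 with $\min\{\delta,1/n\}$ in place of $\delta$. At a record where (7) holds, put $C_j:=X_j(\lambda I,\dots,\lambda I)$. Let $D_{ji}$ be the derivative of $y_j$ with respect to a vector added to the $i$-th value, again with all Jacobians equal to $\lambda I$. These matrices have bounded operator norms, and (6) can be written as

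$$X_j(J)=C_j+\sum_{i<j}D_{ji}(J_i-\lambda I)X_i(J). \tag{13}$$

Set $\gamma_j:=\operatorname{tr}C_j/n$ and $d_{ji}:=\operatorname{tr}D_{ji}/n$.

We first find a substitute for translation invariance. Let $t$ be standard Gaussian, let $z$ be independent and uniform in the unit ball, and run the method on $F_t$ from $x=t+z$. For fixed $z$, the function $u(t):=y_j-t$ is Lipschitz with a bounded constant. It is also bounded, since $Y_j(x,0)=x$ implies inductively that $\|y_j-x\|=O(\|F_t(x)\|)$. Gaussian integration by parts [11, Section 1.3] gives

$$\mathbb E\big(\langle u,t\rangle-\operatorname{div}u\big)^2=\mathbb E\|u\|^2+\mathbb E\operatorname{tr}\big((u')^2\big)=O(n).$$

Also $\mathbb E\langle u,t\rangle^2=O(n)$, so $\operatorname{div}u/n\to0$ in mean square. Almost everywhere, the derivative of $y_j$ with respect to $t$ is $C_j-\lambda\sum_{i<j}D_{ji}+O(1/n)$. Consequently, outside an event of probability $o(1)$,

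$$\gamma_j-\lambda\sum_{i<j}d_{ji}=1+o(1),\qquad j=1,\dots,k+1. \tag{14}$$

Now fix the record, and take $J_i=\lambda I+\nu K_i\in\mathcal M$. Here the $K_i$ are independent, and each is a fixed skew-symmetric orthogonal matrix conjugated by a uniformly random orthogonal matrix. For a unit vector $a$, the vector $K_ia$ is uniform on the unit sphere of $a^\perp$. Hence, for any matrix $D$ with Frobenius norm $\|D\|_{\rm Fr}$,

$$\mathbb E\|DK_ia\|^2=\frac{\|D\|_{\rm Fr}^2-\|Da\|^2}{n-1}\ge\Big(\frac{\operatorname{tr}D}{n}\Big)^2-\frac{\|D\|^2}{n}.$$

The terms of (13) are orthogonal in mean square, because $\mathbb EK_i=0$ and $X_i$ depends only on $K_1,\dots,K_{i-1}$. So the bounded numbers $h_j:=\mathbb E\|X_j\|_{\rm Fr}^2/n$ satisfy

$$h_j\ge\gamma_j^2+\nu^2\sum_{i<j}d_{ji}^2h_i-O(1/n),\qquad h_{k+1}\le q^2. \tag{15}$$

Suppose for a moment that (14) and (15) hold without their error terms. Induction and the Cauchy–Schwarz inequality give $h_j>0$ and

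$$\frac1{h_j}\le1+\frac{\lambda^2}{\nu^2}\sum_{i<j}\frac1{h_i}\le\Big(1+\frac{\lambda^2}{\nu^2}\Big)^{j-1}.$$

Applying the Cauchy–Schwarz inequality once more, we get

$$(1-\gamma_{k+1})^2=\lambda^2\Big(\sum_{i\le k}d_{k+1,i}\Big)^2\le(h_{k+1}-\gamma_{k+1}^2)\,\frac{\lambda^2}{\nu^2}\sum_{i\le k}\frac1{h_i}\le\beta\,(q^2-\gamma_{k+1}^2).$$

This is $\varphi(\gamma_{k+1})\le q^2$. All the numbers involved range over a compact set independent of $n$. With the error terms present, we therefore have $\varphi(\gamma_{k+1})\le q^2+o(1)$ outside an event of probability $o(1)$.

By (9) and (12), the mean of $\gamma_{k+1}$ over $(t,z)$ is at most $\theta+O(1/n)$. We conclude by applying Jensen's inequality and letting $n\to\infty$. ∎

We can now identify the best contraction factor.

**Theorem 6** *Let $0<\mu<L$. Every method with $m$ evaluations satisfying* (A) *or* (B) *has*

$$q\ge\rho^m=(1-\kappa^{-2})^{m/2},$$

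*and equality holds for $m$ forward steps with stepsize $\mu/L^2$. If, in addition, $\|S_F(x)-x^*\|\le\theta\|x-x^*\|$ for some $\theta<1$, all $x$ and all $F\in\mathcal F(\mu,L)$, then*

$$q\ge\frac{1-\theta}{\sqrt{\rho^{-2m}-1}}. \tag{16}$$

**Proof.** The function $\varphi$ attains its minimum at $\gamma=1/(1+\beta)$, and the minimum value is also $1/(1+\beta)$. Proposition 5 with $\theta=+\infty$ and $\lambda\downarrow\mu$ gives the first bound. Forward steps satisfy (A) or (B), according to the dimension. Each has squared Lipschitz constant at most $1-2\mu^2/L^2+\mu^2/L^2=\rho^2$, so equality holds for them.

If $F$ is $\delta$-close to $\lambda(\cdot-t)$, then $\|x^*-t\|\le\delta/\lambda$. Under the additional hypothesis, (11) therefore holds with $\theta+2\delta/\lambda$ in place of $\theta$. Using $\varphi(\gamma)\ge(1-\gamma)^2/\beta$, and letting $\delta\to0$ and then $\lambda\downarrow\mu$, we obtain (16). ∎

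Within these classes, a contraction with factor $q<1$ thus requires at least $2(\kappa^2-1)\ln(1/q)$ evaluations. By (5), $O(\kappa\ln(2/q))$ evaluations reduce the distance to the solution by the same factor. For $m\le\kappa^2/2$, (16) gives $q\ge(1-\theta)\kappa/\sqrt{2m}$. So every such method that halves the error in $O(\kappa)$ evaluations magnifies some distances by a factor of order at least $\sqrt\kappa$.

We turn to the monotone case. We say that a method *implements the hybrid step* with parameters $c,s_0>0$ and $\sigma\in[0,1)$ if, for all $F\in\mathcal F(0,L)$ and all $x$, we have $S_F(x)=x-sv$ for some $s\ge s_0$ and some triple satisfying (2).

**Theorem 7** *Suppose that a method with $m$ evaluations satisfies* (A) *or* (B) *and implements the hybrid step. Then its Lipschitz constant on $\mathcal F(0,L)$ satisfies*

$$q^2\ge1+\frac{s_0^2L^2}{m}.$$

**Proof.** Let $\lambda>0$ be small, let $F$ be $\lambda^2$-close to $\lambda(\cdot-t)$, and let $\|x-t\|=1$. Then $F$ is $2\lambda$-Lipschitz. With $\Gamma:=2c/(1-\sigma^2)$, (4) gives

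$$\|x-y\|\le\Gamma\|v\|,\qquad \varepsilon\le\Gamma\|v\|^2.$$

Taking $z=y+(v-F(y))/(4\lambda)$ in the definition of $F^\varepsilon(y)$ gives $\|v-F(y)\|^2\le8\lambda\varepsilon$. Hence $\|v-F(x)\|=O(\sqrt\lambda)\|v\|$, and so $v=\lambda(x-t)+O(\lambda^{3/2})$.

It follows that (11) holds with $\theta=1-s_0\lambda+O(\lambda^{3/2})$. On the other hand, $\beta=m\lambda^2/L^2+O(\lambda^4)$. For small $\lambda$, the number $\theta$ thus lies to the left of the minimizer $1/(1+\beta)$ of $\varphi$. Proposition 5 yields

$$q^2\ge\theta^2+(1-\theta)^2/\beta,$$

and the assertion follows as $\lambda\to0$. ∎

The next result needs no bound on the number of evaluations. A *finitely terminating method* has an infinite sequence of rules for choosing evaluation points. After each evaluation, a Borel test on the values obtained so far decides whether to stop and apply an output rule. Every run is required to stop. If the stopping index is included in the description of a branch, there are still countably many branches, and Section 2 applies unchanged.

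**Theorem 8** *Consider a finitely terminating method on $\mathcal F(0,L)$ whose rules satisfy* (A).

1. *If the fixed points of $S_F$ are exactly the zeros of $F$ for every $F$ in the class, then $q>1$.*
2. *If the method implements the hybrid step, and $v$ is always one of the computed values $v_j$, then $q^2\ge1+s_0^2L^2$.*

**Proof.** Suppose that $q\le1$, and consider (10) at a record where (7) holds. We show by descending induction that every $B_j$ vanishes on $\mathcal M^k$. Assume this for the indices above $j$. Take $J_1=\dots=J_{j-1}=0$ and $J_j=\pm K$, where $K\in\mathcal M$ is skew-symmetric. Then $\|I\pm B_jK\|\le1$, and the parallelogram identity gives $B_jK=0$. Since $n\ge2$, the ranges of these matrices $K$ span $R^n$, so $B_j=0$.

By (9), for some $t$ the Lipschitz map $S_{F_t}$ has derivative $I$ almost everywhere. It is therefore a translation. But $F_t$ has exactly one zero, and a translation cannot have exactly one fixed point. This proves the first item.

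For the second, assume that $q<\infty$. For each branch, let $E_j\subset E$ consist of the records with $v_j\ne0$ and $x-Y_{k+1}=sv_j$ for some $s\ge s_0$. Enlarge the null set of Lemma 3 by the records with some $v_j=0$, and by the points of each $E_j$ that are not density points of $E_j$. Lemma 4 then provides a record at which (7) holds and which is a density point of some $E_j$ containing it.

The function $s=\|x-Y_{k+1}\|/\|v_j\|$ is differentiable at this record, and

$$\partial_{v_j}Y_{k+1}=-sI-v_j(\nabla_{v_j}s)^\top.$$

Choose a unit vector $a\perp v_j$ and a skew-symmetric $J_j$ with $\|J_ja\|=\|J_j\|=L$. Set the other $J_i$ equal to zero. Then $X_{k+1}(J)^\top a=a+sJ_ja$, whose squared norm is $1+s^2L^2$. ∎

**Remark 9** *Under* (A), *Theorems 6–8 also hold for methods on $C^\infty$ operators that receive derivatives of $F$, of any order, at the points $y_j$. It is enough that the rules satisfy* (A) *for each fixed value of the derivative arguments.*

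To see this, freeze those arguments at the derivatives of $y\mapsto\lambda y$. Given a strict $F$ and two starting points, apply Lemma 2 with $J_j=\lambda I$ at all evaluation points of the two runs of the frozen method. The original method on $\tilde F$ reproduces both runs. Hence the frozen method is $q$-Lipschitz on strict maps, and it inherits the relation $x-S_F(x)=sv_j$. If $F$ is $\delta/2$-close to $\lambda(\cdot-t)$, then $\tilde F$ is $\delta$-close for small $\eta$, so (11) is inherited as well.

For Theorem 8 we require in this remark that the frozen method also terminates, which is automatic when the number of evaluations is bounded. For its first item, we include the zero of $F$ among the points in Lemma 2. Then $F$ and $\tilde F$ have the same unique zero, and the hypothesis on fixed points is inherited on strict maps.

## 4 Averaged hybrid steps and contractions obtained by rounding

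We first show that the order $1/m$ in Theorem 7 is correct. In view of Theorem 8, the direction $v$ cannot simply be one of the computed values. We use an average of them, which belongs to an enlargement by the transportation formula of [4].

**Algorithm 4.1** *Let $c>0$ and $\sigma\in(0,1)$. Choose $M\ge1$ such that*

$$\delta:=2\sqrt{Me^{-M}}\le\frac{\sigma}{2\sqrt{4+2cL}},$$

*and an integer $m\ge2M(1+4c^2L^2)$. Put $h:=M/m$, $\alpha:=(1-h)^m$ and $\tilde c:=c/(1-\alpha)$.*

1. *Starting from $z_0=x$, compute*
$$z_{j+1}=(1-h)z_j+h\,(x-\tilde cF(z_j)),\qquad j=0,\dots,m-1.$$
2. *With the weights $w_j:=h(1-h)^{m-1-j}/(1-\alpha)$, $0\le j<m$, set*
$$y:=\sum_jw_jz_j,\qquad v:=\sum_jw_jF(z_j),\qquad \varepsilon:=\sum_jw_j\langle F(z_j),z_j-y\rangle.$$
3. *Return $x-cv$.*

The rules of this method are linear and satisfy (A) or (B), according to the dimension. One can take $M=O(\ln((2+cL)/\sigma))$.

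**Theorem 10** *For every $F\in\mathcal F(0,L)$, Algorithm 4.1 produces $v\in F^\varepsilon(y)$ with*

$$\|cv+y-x\|^2+2c\varepsilon\le\sigma^2\|y-x\|^2.$$

*It thus implements the hybrid step with $s=c$. Its Lipschitz constant satisfies*

$$q\le1+\frac{8Mc^2L^2}{m}.$$

**Proof.** The weights sum to one, and unrolling Step 1 gives $z_m=x-cv$. Since $\alpha\le e^{-M}<1/2$, the number $\ell:=\tilde cL$ satisfies $\ell\le2cL$ and $h(1+\ell^2)\le1/2$. By monotonicity, the map $(1-h)I-h\tilde cF$ is Lipschitz with constant $r:=((1-h)^2+h^2\ell^2)^{1/2}$, and

$$r\le1-h+h^2\ell^2,\qquad r^2\le1-h.$$

As functions of $x$, the iterates satisfy $\operatorname{Lip}(z_{j+1})\le r\operatorname{Lip}(z_j)+h$. By induction, $\operatorname{Lip}(z_j)\le(1-h\ell^2)^{-1}\le1+2h\ell^2$. This gives the bound on $q$.

For every $z\in\mathcal H$,

$$\langle F(z)-v,z-y\rangle=\sum_jw_j\langle F(z)-F(z_j),z-z_j\rangle-\varepsilon\ge-\varepsilon,$$

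so $v\in F^\varepsilon(y)$. Let $z^*:=(I+\tilde cF)^{-1}(x)$ and $d:=\|x-z^*\|$. The point $z^*$ is fixed by the recursion, so $\|z_j-z^*\|^2\le(1-h)^jd^2$. Therefore

$$\sum_jw_j\|z_j-z^*\|^2\le\frac{M\alpha\,d^2}{(1-h)(1-\alpha)}\le\delta^2d^2.$$

In particular, $\|y-z^*\|\le\delta d$. We also have $\|z_m-z^*\|\le\sqrt\alpha\,d\le\delta d$. Furthermore,

$$0\le\varepsilon=\sum_jw_j\langle F(z_j)-F(y),z_j-y\rangle\le L\sum_jw_j\|z_j-y\|^2\le L\delta^2d^2.$$

Since $cv+y-x=y-z_m$ and $\|y-x\|\ge(1-\delta)d\ge d/2$, we conclude that

$$\|cv+y-x\|^2+2c\varepsilon\le(4+2cL)\delta^2d^2\le\sigma^2\|y-x\|^2.\qquad ∎$$

Our last result shows that neither the invariance in (A) nor the infinite dimension in (B) can be dropped from Theorem 6. The idea is to start the extragradient method from grid points, which stay fixed under small changes of $x$, and to blend the results by a partition of unity. The mesh is proportional to the residual, in the manner of Whitney's extension [16].

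**Theorem 11** *Let $\mathcal H=R^n$, $0<\mu<L$ and $q_0\in(0,1)$. There is a method with Lipschitz rules and $Y_j(x,0)=x$ which makes $O(n\kappa\ln(2n\kappa/q_0))$ evaluations and satisfies $S_F(x^*)=x^*$ and $q\le q_0$ on $\mathcal F(\mu,L)$. The implied constant is absolute.*

**Proof.** By (5), for any $\eta\in(0,1)$, the extragradient method started at $p$ computes in $O(\kappa\ln(2/\eta))$ evaluations a point $G_F(p)$ with

$$\|G_F(p)-x^*\|\le\eta\|p-x^*\|.$$

We first define the grids. Let $\delta:=1/(2n+2)$ and $\mathbb Z_i:=\mathbb Z+i/(n+1)$ for $i=0,\dots,n$. Let $d_i(x)$ be the least distance from a coordinate of $x$ to $\mathbb Z_i$. Each coordinate is at distance less than $\delta$ from at most one $\mathbb Z_i$, so $d_i(x)\ge\delta$ for some $i$. Hence the functions

$$\chi_i:=\frac{(d_i-\delta/2)_+}{\sum_l(d_l-\delta/2)_+}$$

sum to one and have Lipschitz constants $O(n^2)$.

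Define $Q_i:R^n\to R^n$ coordinatewise. A number at distance at least $\delta/2$ from $\mathbb Z_i$ is sent to the midpoint of the interval of $R\setminus\mathbb Z_i$ containing it, and the remaining gaps are filled by linear interpolation. Then $Q_i$ is Lipschitz, $\|Q_i(x)-x\|\le\sqrt n/2$, and $Q_i$ is locally constant where $\chi_i>0$.

The method first evaluates $F(x)$ and puts $r:=\|F(x)\|/\mu\ge\|x-x^*\|$. If $r=0$, it stays at $x$. Otherwise, for $l\in\mathbb Z$ let

$$\psi_l:=(1-|l-\log_2r|)_+,\qquad \tilde\psi_l:=\min\{1,(3-2|l-\log_2r|)_+\}.$$

For $a=0,1,2$ and $i=0,\dots,n$, with sums taken over $l\equiv a\pmod 3$, define

$$p_{ai}:=x+\sum_l\tilde\psi_l\,\big(2^lQ_i(2^{-l}x)-x\big),\qquad w_{ai}:=\sum_l\psi_l\,\chi_i(2^{-l}x).$$

Each sum has at most one nonzero term. The weights $w_{ai}$ add up to one, and $\|p_{ai}-x\|\le2\sqrt n\,r$. The output is

$$S_F(x):=x+\sum_{a,i}w_{ai}\,\Pi_r\big(G_F(p_{ai})-x\big),$$

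where $\Pi_r$ is the projection onto the ball of radius $4\sqrt n\,r$ about zero.

In these formulas, every factor whose gradient is of order $1/r$ is bounded and multiplies a Lipschitz term of size $O(r)$. With $p_{ai}=x$ at $r=0$, the rules are therefore Lipschitz, with constants that may depend on $n$. They satisfy $Y_j(x,0)=x$.

On an actual run, $\|G_F(p_{ai})-x^*\|\le3\eta\sqrt n\,r$. So the projections are inactive, and

$$S_F(x)-x^*=\sum_{a,i}w_{ai}\,\big(G_F(p_{ai})-x^*\big).$$

Where $w_{ai}>0$, the point $p_{ai}=2^lQ_i(2^{-l}x)$ is locally constant. Where $w_{ai}=0$, the corresponding term has derivative zero almost everywhere. Since $r$ is a $\kappa$-Lipschitz function of $x$, we have $\|\nabla w_{ai}\|=O((n^2+\kappa)/r)$. Consequently, almost everywhere,

$$\|S_F'(x)\|=O\big(\eta\,n^{3/2}(n^2+\kappa)\big).$$

It remains to choose $\eta$ so that this bound is at most $q_0$, and to count the $3(n+1)$ runs of the extragradient method. ∎

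Two limitations should be noted. The operators in our lower bounds are smooth, but their second derivatives are not uniformly bounded, so classes with a prescribed Lipschitz constant for $F'$ are not covered. Also, we do not know whether Theorem 6 holds in infinite dimensions for completely arbitrary rules.
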